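# The minimax redundancy of codes without the prefix condition is governed by the level sets of the entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarke and Barron (1994) found the minimax redundancy of a smooth $d$-parameter family to within $o(1)$ and showed that Jeffreys' prior is asymptotically least favorable. Their coding interpretation presupposes the Kraft inequality, which a code for a single block need not obey. We determine how far the redundancy can be lowered without it. The sources are memoryless, have a finite alphabet, and are bounded away from the uniform distribution and from the boundary of the simplex.

For an arbitrary class of such sources we obtain the minimax redundancy to within $O(1)$. For smooth families on a convex parameter set, the saving lies between $\frac12\log n$ and $\log n$, up to $O(1)$, and every rational coefficient in this range occurs. Hence the known lower bound $(d/2-1)\log n$ is in general unattainable.

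We also find the constant term in two situations: when the entropy has no bounded density under Jeffreys' prior, and when $d\ge2$ and the entropy function is in general position. In both, Jeffreys' prior can be asymptotically least favorable only if it makes the entropy constant or uniformly distributed. In general position, a critical point of the entropy gives minimax redundancy $-\frac14\log n+O(1)$ when $d=1$, and a saddle point gives $\log\log n+O(1)$ when $d=2$.

*AMS Subject Classification:* Primary 62C20, 94A29; secondary 62C10, 62B10.

*Key words:* Minimax redundancy; one-to-one codes; Jeffreys' prior; least favorable priors; local limit theorem.

## 1. Introduction

One argument for Jeffreys' prior comes from data compression. Clarke and Barron (1994), proving a conjecture of Bernardo (1979), showed that it is asymptotically least favorable under relative entropy. In their Section 5.2 they read the minimax risk as the redundancy of the best universal code for a block of $n$ observations. This reading identifies codelengths with subprobabilities by way of the Kraft inequality. When the block is stored or sent by itself, however, decoding requires only that distinct blocks receive distinct binary strings. Such codes are called one-to-one. We ask how much they improve on the Clarke–Barron value, and which priors are then least favorable.

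For a known source, Wyner (1972) and Alon and Orlitsky (1994) bounded the gain of one-to-one codes. Szpankowski (2008) and Szpankowski and Verdú (2011) showed that it is $\frac12\log n+O(1)$ for nonuniform memoryless sources; see also Kontoyiannis and Verdú (2014).

For an unknown source there are three closely related papers. Kosut and Sankar (2014) studied quantiles of the codelength over all distributions on $d+1$ letters and found the logarithmic term $(d/2-1)\log n$. Iri and Kosut (2016) obtained the same term for a class of $d$-parameter exponential families. For expected codelength, which is our criterion, Beirami and Fekri (2014) proved the minimax lower bound $(d/2-1)\log n+O(1)$ for smooth families, and studied its attainment for the full memoryless class.

We show that the coefficient of $\log n$ is not determined by the dimension. It depends on the entropy function of the family, and it exceeds $d/2-1$ already for the Binomial$(2,\theta)$ source.

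To fix notation, let $X^n$ consist of $n$ independent letters from a distribution $p$ on $\{1,\dots,k\}$, with entropy $H(p)$. Logarithms are natural. A nonnegative integer function $\ell(x^n)$ is the length function of a one-to-one code, the empty string being allowed, exactly when

$$\#\{x^n:\ell(x^n)=l\}\le 2^l\qquad\text{for all } l. \tag{1.1}$$

Its redundancy is

$$\Lambda_n(p,\ell)=(\log2)\,E_p\ell(X^n)-nH(p),$$

which may be negative. For a class $\mathcal P$ and a prior $w$ on it, the minimax, Bayes and maximin redundancies are

$$\Lambda_n=\inf_\ell\sup_{p\in\mathcal P}\Lambda_n(p,\ell),\qquad \Lambda_n(w)=\inf_\ell\int\Lambda_n(p,\ell)\,w(dp),\qquad \Lambda_n^*=\sup_w\Lambda_n(w).$$

Always $\Lambda_n^*\le\Lambda_n$.

We have three aims. The first is to find these values to within $O(1)$ with no structural assumption on $\mathcal P$. The second is to reach accuracy $o(1)$ for smooth families, taking account of the fact that codelengths are integers. The third is to locate the least favorable priors.

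Several ideas are borrowed. Ordering type classes by size, and using a prior on a level set in the converse, are due to Kosut and Sankar (2014). Rounding is treated by equidistribution modulo one, as in Drmota and Szpankowski (2004). Our Laplace approximation is that of Clarke and Barron (1990), and our local limit theorem follows the method of Stone (1965) and Breiman (1968).

Section 2 gives the conditions and results. Sections 3–5 contain the proofs, and Section 6 interprets the results.

## 2. Conditions and statements of the main results

For a set $E$ of distributions, let $N_n(E)$ be the largest number of points of $E$ that are at mutual Euclidean distance at least $n^{-1/2}$ and whose entropies lie in one interval of length $n^{-1/2}$.

**Theorem 1.** *Let $\mathcal P_0$ be a compact set of strictly positive, nonuniform distributions on $k$ letters. Uniformly over nonempty $\mathcal P\subset\mathcal P_0$, both $\Lambda_n$ and $\Lambda_n^*$ equal*

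$$\log N_n(\mathcal P)-\tfrac12\log n+O(1). \tag{2.1}$$

The remaining results concern families $\mathcal P=\{p_\theta:\theta\in K\}$. Write $H(\theta)=H(p_\theta)$ and $V(\theta)=\operatorname{Var}_\theta\log p_\theta(X)$.

**Condition 1.** The map $\theta\mapsto p_\theta$ is infinitely differentiable and one-to-one on an open set $\Omega\subset\mathbb R^d$. Every $p_\theta(i)$ is positive, and the Fisher information $I(\theta)$ is positive definite. The set $K\subset\Omega$ is compact and convex, with nonempty interior.

**Condition 2.** No $p_\theta$ with $\theta\in K$ is uniform. Equivalently, $V>0$ on $K$.

The next condition says that $H$ is in general position. It is assumed only where stated.

**Condition 3.** The critical points of $H$ in $K$ are interior and nondegenerate, and have distinct values. If $d\ge2$, each level set of $H$ meets $\partial K$ in a set of surface measure zero.

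Let $c=\int_K\sqrt{\det I(\theta)}\,d\theta$, and let $w^*=\sqrt{\det I}/c$ be Jeffreys' prior, with distribution $W^*$. Our benchmark is the following part of Theorem 1 of Clarke and Barron (1994).

**Theorem 0.** *Under Condition 1,*

$$R_n:=\inf_{q_n}\sup_{\theta\in K}D(p_\theta^n\|q_n)=\frac d2\log\frac n{2\pi e}+\log c+o(1).$$

The improvement on $R_n$ depends on the law of $H(\Theta)$ under Jeffreys' prior. Put

$$\kappa_n=\sup_r W^*\{r\le H\le r+n^{-1/2}\}.$$

**Corollary 1.** *Under Conditions 1 and 2,*

$$\Lambda_n=R_n-\tfrac12\log n+\log\kappa_n+O(1). \tag{2.2}$$

*Thus $\frac12\log n-O(1)\le R_n-\Lambda_n\le\log n+O(1)$. For every rational $\sigma\in[\frac12,1]$, some family satisfying these conditions has $R_n-\Lambda_n=\sigma\log n+O(1)$.*

Let $g$ be the density of $H(\Theta)$ under $W^*$, and let $G$ be its essential supremum. Set $G=\infty$ if there is no density. Write $h(\cdot)$ for differential entropy and $Z$ for an independent standard normal variable. Define

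$$\Psi_n=\sup_w\Big\{-D(w\|w^*)-h\big(nH(\Theta)+\sqrt{nV(\Theta)}\,Z\big)\Big\}, \tag{2.3}$$

where $\Theta$ has the prior density $w$ on $K$.

**Theorem 2.** *Assume Conditions 1 and 2, and one of the following:*

*(A) $G=\infty$;*

*(B) $G<\infty$, $d\ge2$, and Condition 3 holds.*

*Then both $\Lambda_n$ and $\Lambda_n^*$ equal*

$$R_n+\Psi_n-\tfrac12\log2+o(1). \tag{2.4}$$

Case (A) places no restriction on how degenerate the critical points of $H$ are. In general position, (2.4) can be evaluated. Let

$$\beta=\sup_T\{h(T)-h(T^2+Z)\},$$

the supremum being over bounded real random variables $T$ with densities.

**Theorem 3.** *Assume Conditions 1–3.*

*(a) If $d=1$ and $H$ has critical points $\theta_j$ in $K$, then $\beta$ is finite and*

$$\Lambda_n=-\frac14\log n+\beta+\frac12\max_j\log\frac{I(\theta_j)}{2\pi e\,|H''(\theta_j)|\sqrt{V(\theta_j)}}+o(1).$$

*(b) If $d=2$ and $H$ has saddle points $\theta_j$ in $K$, then*

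$$\Lambda_n=\log\log n+\frac12\max_j\log\frac{\det I(\theta_j)}{|\det H''(\theta_j)|}-\log(2\sqrt2\,\pi e)+o(1).$$

*(c) If $d\ge3$, or if $d=2$ and there is no saddle point, then $G<\infty$ and*

$$\Lambda_n=\frac d2\log\frac n{2\pi e}-\log n+\log\frac{cG}{\sqrt2}+o(1).$$

**Corollary 2.** *In case (A) of Theorem 2, any priors with $\Lambda_n(w_n)\ge\Lambda_n-O(1)$ satisfy $w_n\{|\nabla H|\ge\eta\}\to0$ for each $\eta>0$. In particular, $\Lambda_n-\Lambda_n(w^*)\to\infty$ unless $H$ is constant on $K$. In case (B),*

$$\liminf_{n\to\infty}\,[\Lambda_n-\Lambda_n(w^*)]\ge\int g\log\frac Gg,$$

*and the right side is positive unless $H(\Theta)$ is uniformly distributed under $W^*$.*

**Remark.** When $G<\infty$ and either $d=1$ or Condition 3 fails, we claim only (2.2). We have not evaluated the absolute constant $\beta$.

An informal calculation explains (2.4). The Bayes code lists the blocks in decreasing order of their marginal probability $m(x^n)$. Suppose that $Y=-\log m(X^n)$ has a slowly varying density $f$. A block with $Y=y$ then has rank about $\int_{-\infty}^ye^uf(u)\,du\approx e^yf(y)$. The expected logarithm of the rank is therefore $EY-h(Y)$, and rounding down saves a further half bit. Given $\theta$, the variable $Y$ is roughly normal with mean $nH(\theta)$ and variance $nV(\theta)$, which leads to (2.3).

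The proof must handle two difficulties. The optimal priors vary with $n$. Also, $\log p_\theta(X)$ may have a lattice distribution at the very point where these priors concentrate.

## 3. Proof of Theorem 1

Throughout, $n$ is large and $C$ denotes a constant that may change from line to line. Let $\tau$ be the empirical distribution, or type, of $x^n$, and put $\xi_p=\sqrt n(\tau-p)$. Under $p$, each moment of $|\xi_p|$ is bounded uniformly in $n$ and $p$. For $p\in\mathcal P_0$,

$$p^n(x^n)=e^{-nH(\tau)-nD(\tau\|p)},\qquad \tfrac12|\xi_p|^2\le nD(\tau\|p)\le C|\xi_p|^2. \tag{3.1}$$

**Lemma 1.** *For each nonempty $E\subset\mathcal P_0$ there is a function $\ell_E$ satisfying (1.1) such that, for all $p\in E$ and all $x^n$,*

$$(\log2)\,\ell_E(x^n)\le-\log p^n(x^n)+\log\frac{N_n(E)}{\sqrt n}+C(1+|\xi_p|^4). \tag{3.2}$$

**Proof.** Put $N=N_n(E)$ and $\rho=\sqrt n\operatorname{dist}(\tau,E)$. If $\rho>n^{1/4}$, set $\ell_E=kn$. These blocks use at most half of the strings of that length. Otherwise set

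$$\ell_E=\left\lceil\frac{nH(\tau)+\rho+\log(N/\sqrt n)+C_0}{\log2}\right\rceil .$$

Since $\rho\le|\xi_p|$, (3.2) holds in both cases.

Fix $l$ and an integer $0\le j\le n^{1/4}$. Consider the types of the second kind with $\ell_E=l$ and $j\le\rho<j+1$. Their values of $nH(\tau)$ lie in an interval of length 2. Each is within $(j+1)/\sqrt n$ of a point of $E$, and the entropies of these points lie in an interval of length $C(j+1)/\sqrt n$. The types are therefore covered by $C(j+1)N$ balls of radius $(j+2)/\sqrt n$ centered in $E$.

The centers are bounded away from the uniform distribution. So for each ball there are letters $i,i'$ with $\log(\tau_i/\tau_{i'})\ge1/C$ throughout the ball. Moving one count from $i$ to $i'$ within the ball raises $nH(\tau)$ by at least $1/C$. Each lattice line in this direction thus contains at most $C$ of our types in the ball, and at most $C((j+2)\sqrt n)^{k-2}$ such lines meet the ball.

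By Stirling's formula, each of these types contains at most

$$Cn^{-(k-1)/2}e^{nH(\tau)}\le Cn^{-(k-2)/2}N^{-1}2^le^{-j-C_0}$$

blocks. The number of blocks of the second kind with length $l$ is consequently at most

$$Ce^{-C_0}2^l\sum_{j\ge0}(j+2)^{k-1}e^{-j}.$$

This is below $2^{l-1}$ when $C_0$ is large. □

For lower bounds we use the function

$$\Pi(\lambda)=\min\{u+(\log2)e^{-u}:\ u+\lambda\in(\log 2)\mathbb Z\}.$$

The minimum is attained with $u\in[-\log2,0]$. Hence $\Pi$ is Lipschitz, has period $\log2$, and has mean $1-\frac12\log2$ over a period.

**Lemma 2.** *Let $X^n$ have mass function $m\le\tilde m$. Let $f$ be a probability density on $\mathbb R$ whose logarithm has Lipschitz constant $\delta\le\frac12$. Put $Y=-\log\tilde m(X^n)$ and $\lambda=Y+\log f(Y)$. Then every $\ell$ satisfying (1.1) has*

$$(\log2)E\ell\ge E[\lambda+\Pi(\lambda)]-1-C\delta\,(1+E|\log f(Y)|).$$

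**Proof.** Write $S=\ell\log2$. By (1.1),

$$E[(\log2)f(S)e^{Y-S}]\le(\log 2)\sum_l f(l\log2)\le e^\delta .$$

Let $\lambda'$ be the unique solution of $\lambda'=Y+\log f(\lambda')$. It satisfies $|\lambda'-\lambda|\le2\delta|\log f(Y)|$. With $u=S-\lambda'$ we have $f(S)e^{Y-S}\ge e^{-u-\delta|u|}$. Therefore

$$ES\ge E\big[\lambda'+u+(\log2)e^{-u-\delta|u|}\big]-e^\delta.$$

Minimize inside the expectation over $u\in(\log2)\mathbb Z-\lambda'$. For $\delta\le\frac12$ the minimizers lie in a fixed bounded interval, so the minimum is at least $\lambda'+\Pi(\lambda')-C\delta$. Replacing $\lambda'$ by $\lambda$ gives the claim. □

**Proof of Theorem 1.** The upper bound follows by taking expectations in (3.2).

For the lower bound, put the uniform prior on $N=N_n(\mathcal P)$ points $p_1,\dots,p_N$ as in the definition of $N_n$, with entropies within $n^{-1/2}$ of some $r$. Their separation gives $\sum_je^{-n|\tau-p_j|^2/2}\le C$ and $\log N=O(\log n)$. By (3.1), the marginal mass function is at most $\tilde m=CN^{-1}e^{-nH(\tau)}$.

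Again by (3.1), $Y=-\log\tilde m$ satisfies

$$EY\ge N^{-1}\sum_jnH(p_j)+\log N-C,\qquad E|Y-nr|\le C\sqrt n.$$

Apply Lemma 2 with $f(y)=(2\sqrt n)^{-1}e^{-|y-nr|/\sqrt n}$. The Bayes redundancy is at least $\log N-\frac12\log n-C$. □

**Proof of Corollary 1.** The map $\theta\mapsto p_\theta$ is bi-Lipschitz on $K$, and we identify subsets of $K$ with their images. By convexity, a ball with center in $K$ and radius of order $n^{-1/2}$ has $W^*$-measure of order $n^{-d/2}$. Packing and covering the sets $\{r\le H\le r+n^{-1/2}\}$ by such balls gives

$$N_n(K)\asymp n^{d/2}\kappa_n. \tag{3.3}$$

This proves (2.2). The two bounds follow from $n^{-1/2}/C\le\kappa_n\le1$.

For the examples take $k=d+2$. Near a positive nonuniform $p_0$, the entropy is the first coordinate of a smooth chart $(H,\zeta)$ of the simplex, with $\zeta\in\mathbb R^d$. Given a polynomial $F$ and a small $\delta>0$, let $p_\theta$ have coordinates

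$$\big(H(p_0)+\delta F(\theta),\ \zeta(p_0)+\delta\theta\big).$$

Conditions 1 and 2 hold. The choices $F=0$ and $F=\theta_1$ on a cube give $\sigma=\frac12$ and $\sigma=1$.

Now let $F=\sum_i\theta_i^{2q}$ with $2q>d$, and let $K=\{F\le1\}$. The volume of $\{F\le r\}$ is proportional to the concave function $r^{d/(2q)}$. Hence $\kappa_n\asymp n^{-d/(4q)}$ and $\sigma=\frac12+d/(4q)$. Every rational in $(\frac12,1)$ has this form. □

## 4. Proof of Theorem 2

We begin by rescaling (2.3). Let $0<v_0\le V\le v_1$ on $K$. For $z=(t,v)$ in the strip $\mathcal S=\mathbb R\times[v_0,v_1]$, let $\varphi_z$ be the normal density with mean $t$ and variance $v$. For a measure $\mu$ on $\mathcal S$ put $f_\mu=\int\varphi_z\,\mu(dz)$. For an interval $J$, write $\mu(J)$ for $\mu\{t\in J\}$.

Let $\nu$ be a compactly supported measure on $\mathcal S$ with $\sup_y\nu([y,y+1])=1$. For probability measures $\mu$ define

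$$\Phi_\nu(\mu)=-D(\mu\|\nu)-h(f_\mu),\qquad\Psi(\nu)=\sup_\mu\Phi_\nu(\mu).$$

Put $z_n(\theta)=(\sqrt nH(\theta),V(\theta))$, and let $\nu_n$ be $\kappa_n^{-1}$ times the law of $z_n(\Theta)$ under $W^*$. In (2.3) it suffices, by the data processing inequality, to consider priors for which $w/w^*$ is a function of $z_n$. Hence

$$\Psi_n=\Psi(\nu_n)+\log(\kappa_n/\sqrt n).$$

Set

$$a_n=\frac d2\log\frac n{2\pi}+\log\frac{c\,\kappa_n}{\sqrt n},\qquad b_n=a_n-\frac d2-\frac12\log2 .$$

By Theorem 0, we must show that $\Lambda_n$ and $\Lambda_n^*$ equal $b_n+\Psi(\nu_n)+o(1)$.

Call a positive function $\omega(z,y)$ *feasible* for $\nu$ if

$$\int\omega(z,y)\varphi_z(y)\,\nu(dz)\le1\quad\text{for all }y,$$

and put $\mathcal L\omega(z)=-\int\varphi_z(y)\log\omega(z,y)\,dy$. Under $\mu(dz)\varphi_z(y)dy$, the variable $\omega(z,y)f_\mu(y)/(d\mu/d\nu)(z)$ then has mean at most one. Jensen's inequality gives

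$$\Psi(\nu)\le\sup_z\mathcal L\omega(z). \tag{4.1}$$

A constant $\omega$ shows that $\Psi(\nu)\le\log\sup f_\nu\le C$. The restriction of $\nu$ to a unit interval of mass one shows that $\Psi(\nu)\ge-C$.

We need nearly optimal $\omega$ and $\mu$ whose regularity does not depend on $\nu$. Say that a function is of *class $A$* if it takes values in $[1/A,A]$ and has Lipschitz constant at most $A$.

**Lemma 3.** *For each $\varepsilon>0$ there is $A=A(\varepsilon,v_0,v_1)$ such that every $\nu$ as above admits*

*(i) a feasible $\omega$ of class $A$ with $\sup_z\mathcal L\omega\le\Psi(\nu)+\varepsilon$;*

*(ii) a probability $\mu$ with $\Phi_\nu(\mu)\ge\Psi(\nu)-\varepsilon$ and $d\mu/d\nu=\psi(z)1\{t\in J\}$, where $\psi$ is of class $A$ and the interval $J$ has length at most $A$.*

**Proof.** Fix a large integer $b$. For $s\in\mathbb Z$ let $J_s=[s-b^2-1,s+b^2+1]$. Let $\Psi^s$ be the supremum of $\Phi_\nu$ over probabilities carried by $\{t\in J_s\}$, and let $\Psi'=\max_s\Psi^s$. Then $-C\le\Psi'\le\Psi(\nu)\le C$.

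If $\nu(J_s)>0$, the supremum is attained at some $\mu_s$. Indeed, on probabilities on a compact set, $D(\cdot\|\nu)$ is weakly lower semicontinuous and $h(f_\mu)$ is weakly continuous. Put $f_s=f_{\mu_s}$ and $\alpha_s(z)=\int\varphi_z\log f_s$. As in the alternating maximization of Blahut (1972), we use

$$\Phi_\nu(\mu)\ge\int\alpha_s\,d\mu-D(\mu\|\nu),$$

which holds with equality at $\mu_s$. It follows that $\mu_s$ also maximizes the right side. Thus

$$d\mu_s/d\nu=e^{\alpha_s-\Psi^s}1\{t\in J_s\}. \tag{4.2}$$

If $\nu(J_s)=0$, take $f_s=\varphi_{(s,v_0)}$ and define $\alpha_s$ in the same way.

The function $\omega_s(z,y)=e^{\alpha_s(z)-\Psi'}/f_s(y)$ is feasible for the restriction of $\nu$ to $J_s$, and $\mathcal L\omega_s\equiv\Psi'$. Since $f_s$ is a mixture of normal densities with means in $J_s$,

$$|\log f_s(y)|\le C(b^4+|y-s|^2),\qquad|(\log f_s)'(y)|\le C(b^2+|y-s|). \tag{4.3}$$

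Let $\chi$ equal one on $[-b^2,b^2]$, vanish outside $[-b^2-1,b^2+1]$, and be linear in between. Its integer translates sum to $2b^2+1$. Define

$$\omega(z,y)=\frac1b+\frac1{2b^2+1}\sum_s\chi(y-s)\chi(t-s)\,\omega_s(z,y).$$

Then $\int\omega\varphi_z\,d\nu\le1+C/b$. By (4.3), $\omega$ is of class $A$ for some $A$ depending only on $b,v_0,v_1$.

Fix $z=(t,v)$. At least $2(b^2-b)$ integers $s$ satisfy $|s-t|\le b^2-b$, and for these both cutoffs equal one when $|y-t|\le b$. For such $y$, the inequality of the arithmetic and geometric means bounds $\log\omega$ below by the average of the corresponding $\log\omega_s$, less $C/b$. For other $y$ use $\log\omega\ge-\log b$. By (4.3), the region $|y-t|>b$ contributes $o(1)$ to each of these $\mathcal L\omega_s(z)$ as $b\to\infty$. Hence $\mathcal L\omega\le\Psi'+o(1)$, uniformly in $z$ and $\nu$.

Dividing $\omega$ by $1+C/b$ and taking $b$ large proves (i), even with $\Psi'$ in place of $\Psi(\nu)$. By (4.1), $\Psi(\nu)\le\Psi'+\varepsilon$. So (ii) follows from (4.2) and (4.3) for the best $s$, with $\psi$ extended constantly in $t$ on either side of $J_s$. □

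Next we set aside the parameter values at which the local analysis fails. Let $\kappa(\delta)=\sup_rW^*\{r\le H\le r+\delta\}$. Clearly $\kappa(\delta)\le G\delta$. If $\kappa(\delta)\le M\delta$ along a sequence $\delta\to0$, then every interval has probability at most $M$ times its length, so $G\le M$. Thus

$$\kappa(\delta)/\delta\to G\qquad(\delta\to0). \tag{4.4}$$

Let $\Gamma_L$ be the set of positive distributions $p$ for which all the numbers $\log(p(i)/p(j))$ are integer multiples of a common number $\alpha\ge1/L$. Let $E_n(L)$ consist of those $\theta\in K$ for which

$$\operatorname{dist}(p_\theta,\Gamma_L)\le L/\sqrt n\qquad\text{or}\qquad\operatorname{dist}(\theta,\partial K)\le L/\sqrt n.$$

In case (A), include also all $\theta$ with $|\nabla H(\theta)|\ge1/L$. We claim that, for fixed $L$,

$$N_n(E_n(L))=o(N_n(K)). \tag{4.5}$$

By (3.3) and (4.4), $N_n(K)/n^{(d-1)/2}$ tends to infinity in case (A) and is bounded away from zero in case (B). In both cases $N_n(K)\to\infty$. We treat the three parts of $E_n(L)$ in turn.

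Near our family, $\Gamma_L$ lies on finitely many curves $p(i)\propto e^{\alpha m_i}$, where $m$ is a nonconstant integer vector and $1/L\le\alpha\le C$. Along each curve, $dH/d\alpha=-\alpha\operatorname{Var}_p(m_X)$ is bounded away from zero. An entropy interval of length $O(n^{-1/2})$ therefore cuts out an arc of length $O(n^{-1/2})$. So the first part contributes $O(1)$ to $N_n$.

The boundary layer contributes $O(n^{(d-1)/2})$, which suffices in case (A). In case (B), attach to each packing point a nearby patch of $\partial K$ of radius $n^{-1/2}$. The patches have area of order $n^{-(d-1)/2}$ and bounded overlap, and on their union $H$ stays in an interval of length $O(n^{-1/2})$. By Condition 3, the law of $H$ under surface measure has no atoms. The union therefore has area $o(1)$, uniformly in the interval, and the contribution is $o(n^{(d-1)/2})$.

Where $|\nabla H|$ is bounded away from zero, an entropy interval of length $O(n^{-1/2})$ corresponds to volume $O(n^{-1/2})$. So the third part contributes $O(n^{(d-1)/2})$. This proves (4.5).

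Choose $L_n\to\infty$ so slowly that $E_n=E_n(L_n)$ still satisfies (4.5). Call a sequence $\theta_n\in K$ *regular* if, for each fixed $L$, it is eventually outside $E_n(L)$. Any sequence within $O(n^{-1/2})$ of $K\setminus E_n$ is regular. Write $\xi_\theta=\xi_{p_\theta}$ and

$$U_\theta=-\log p_\theta^n(X^n)-nH(\theta)=-\sqrt n\sum_i\xi_\theta(i)\log p_\theta(i),$$

$$Q_\theta(\xi)=\tfrac12\Big|I(\theta)^{-1/2}\sum_i\xi(i)\nabla\log p_\theta(i)\Big|^2 .$$

Note that $E_\theta Q_\theta(\xi_\theta)=d/2$.

**Lemma 4.** *Let $\theta_n\to\theta$ be regular. Under $p_{\theta_n}$ write $U_n=U_{\theta_n}$ and $\xi_n=\xi_{\theta_n}$, and let $(U,\xi)$ be the normal limit of $(U_n/\sqrt n,\xi_n)$.*

*(i) The variable $U_n$ modulo $\log2$ is asymptotically uniform and asymptotically independent of $\xi_n$.*

*(ii) If $u_n/\sqrt n\to y$ and $F$ is continuous with compact support, then*

$$\sqrt n\,EF(U_n-u_n,\xi_n)\to\varphi_{(0,V(\theta))}(y)\int E[F(u,\xi)\mid U=y]\,du .$$

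*(iii) Let the functions $\psi_n$ be of a fixed class $A$, and constant in case (B). Uniformly for bounded $\xi_n$,*

$$\int\psi_n(z_n(\theta'))\,p^n_{\theta'}(x^n)w^*(\theta')\,d\theta'=(1+o(1))\frac{\psi_n(z_n(\theta_n))}{c}\Big(\frac{2\pi}n\Big)^{d/2}p^n_{\theta_n}(x^n)\,e^{Q_{\theta_n}(\xi_n)}.$$

**Proof.** Put

$$\Delta_n(s)=\max_{i,j}\operatorname{dist}\Big(s\log\frac{p_{\theta_n}(i)}{p_{\theta_n}(j)},\,2\pi\mathbb Z\Big).$$

For real phases $\phi_i$ we have $|\sum_ip_ie^{\mathrm i\phi_i}|^2=1-\sum_{i,j}p_ip_j(1-\cos(\phi_i-\phi_j))$. Hence, for fixed $\zeta\in\mathbb R^k$,

$$\big|Ee^{\mathrm isU_n+\mathrm i\zeta\cdot\xi_n}\big|\le C_\zeta\, e^{-n\Delta_n(s)^2/C}. \tag{4.6}$$

Let $0<s_0\le|s|\le s_1$. Round each $\log(p_{\theta_n}(i)/p_{\theta_n}(1))$ to a multiple of $2\pi/|s|$. This gives a point of $\Gamma_{s_1}$ within $C\Delta_n(s)/s_0$ of $p_{\theta_n}$. By regularity, $\sqrt n\Delta_n(s)\to\infty$ uniformly in this range. Together with (4.6), this proves (i).

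By Condition 2, one of the logarithms defining $\Delta_n$ is bounded away from zero. So $\sqrt n\int_{|s|\le s_1}e^{-n\Delta_n^2/(2C)}ds=O(1)$. Splitting the exponential in (4.6) into two equal factors now shows that its integral over $s_0\le|s|\le s_1$ is $o(n^{-1/2})$. If $s_0$ is small, then $\Delta_n(s)\ge|s|/C$ for $|s|\le s_0$. On that range, dominated convergence applies after the substitution $s=s'/\sqrt n$.

Let $F_0$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and the preceding estimates give

$$\sqrt n\,E\big[F_0(U_n-u_n)e^{\mathrm i\zeta\cdot\xi_n}\big]\to\varphi_{(0,V(\theta))}(y)\,E[e^{\mathrm i\zeta\cdot\xi}\mid U=y]\int F_0 .$$

Fix a strictly positive $F_0$ of this kind, such as a sum of two Fejér kernels with no common zero. Apply the last limit to $F_0(u)e^{\mathrm isu}$ for every $s$. By Lévy's continuity theorem, the laws of $(U_n-u_n,\xi_n)$, weighted by $\sqrt nF_0(u)$, converge weakly. Integrating $F/F_0$ against them gives (ii).

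For (iii), substitute $\theta'=\theta_n+u/\sqrt n$. By regularity, the range of $u$ eventually contains any given ball. The log likelihood ratio is

$$u\cdot\sum_i\xi_n(i)\nabla\log p_{\theta_n}(i)-\tfrac12u^tI(\theta_n)u+o(1),$$

and by (3.1) it is at most $C-|u|^2/C$. In case (A) we have $\nabla H(\theta_n)\to0$, so $z_n(\theta')-z_n(\theta_n)\to0$ for bounded $u$. Dominated convergence and a Gaussian integral finish the proof. □

Since $K$ is compact, these sequential statements yield uniform estimates by passing to subsequences. We now construct the codes.

**Proposition 1.** *Let $\omega_n$ be feasible for $\nu_n$ and of a fixed class $A$. In case (B), let it depend on $y$ only. For each $\varepsilon\in(0,\frac12)$ there are codes $\ell_n$ such that, for large $n$ and all $\theta\in K$,*

$$\Lambda_n(p_\theta,\ell_n)\le b_n+\mathcal L\omega_n(z_n(\theta))+4\varepsilon. \tag{4.7}$$

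*Moreover, $\sup_{\theta\in E_n}\Lambda_n(p_\theta,\ell_n)-b_n\to-\infty$.*

**Proof.** Fix a large $B$. Let $\mathcal D_n$ be the set of blocks for which $|\xi_\theta|\le B$ for some $\theta\in K\setminus E_n$, and let $\hat\theta(x^n)$ be such a point. Let $m^*=\int p_\theta^n\,w^*(\theta)d\theta$. On $\mathcal D_n$ define

$$\hat\omega=\omega_n\big(z_n(\hat\theta),\sqrt nH(\tau)\big),\qquad\lambda=-\log(m^*\hat\omega)+\log\frac{\kappa_n}{\sqrt n}+3\varepsilon,\qquad\ell^0=\Big\lfloor\frac\lambda{\log2}\Big\rfloor.$$

Put $\ell^0=\infty$ off $\mathcal D_n$.

Suppose $x^n\in\mathcal D_n$ and $\xi_\theta$ is bounded. Then $|\theta-\hat\theta|=O(n^{-1/2})$, so any sequence of such points $\theta$ is regular. In case (A) also $z_n(\hat\theta)-z_n(\theta)\to0$. Lemma 4(iii) and (3.1) give, uniformly,

$$\lambda=nH(\theta)+U_\theta+a_n-Q_\theta(\xi_\theta)-\log\omega_n\Big(z_n(\theta),\sqrt nH(\theta)+\frac{U_\theta}{\sqrt n}\Big)+3\varepsilon+o(1). \tag{4.8}$$

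In particular $\lambda=nH(\tau)+O(\log n)$, so $\ell^0\ge0$.

We first count the blocks of each length. By (3.1) there is $B'$ such that, on $\mathcal D_n$,

$$m^*(x^n)\le e^\varepsilon\int1\{|\xi_\theta|\le B'\}\,p_\theta^n(x^n)w^*(\theta)\,d\theta .$$

Let $F(u)=e^u1\{0\le u<\log2\}$, which has integral one. The definition of $\lambda$ says that $e^{\lambda-3\varepsilon}m^*\hat\omega\sqrt n/\kappa_n=1$. Summing this over the blocks with $\ell^0=l$ gives

$$\frac{\#\{\ell^0=l\}}{2^l}\le\frac{e^{-2\varepsilon}}{\kappa_n}\int\sqrt n\,E_\theta\big[\hat\omega F(\lambda-l\log2);\ \mathcal D_n,\ |\xi_\theta|\le B'\big]\,W^*(d\theta). \tag{4.9}$$

Put $y_l=l\log2/\sqrt n$. The integrand vanishes unless $|\sqrt nH(\theta)-y_l|\le C$, and this set of $\theta$ has $W^*$-measure at most $C\kappa_n$. On the blocks that contribute, $\sqrt nH(\tau)=y_l+o(1)$. Hence $\hat\omega=\omega_n(z_n(\theta),y_l)+o(1)$, and (4.8) becomes

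$$\lambda-l\log2=U_\theta-u_n-Q_\theta(\xi_\theta)+o(1).$$

Here $u_n$ is nonrandom and $u_n/\sqrt n=y_l-\sqrt nH(\theta)+o(1)$.

Bound $F$ and its small translates above by a continuous function of compact support with integral arbitrarily near one. Bound the indicator of $|\xi_\theta|\le B'$ above by a continuous cutoff with values in $[0,1]$. Now apply Lemma 4(ii), noting that the shift by $Q_\theta$ does not change the integral in $u$. Uniformly in $\theta$ and $l$, the integrand in (4.9) is at most

$$\omega_n(z_n(\theta),y_l)\,\varphi_{z_n(\theta)}(y_l)+o(1).$$

Feasibility bounds (4.9) by $e^{-2\varepsilon}+o(1)$, which is eventually at most $1-\varepsilon/2$.

Choose an integer $j$ with $2^{-j}\le\varepsilon/4$. With the functions of Lemma 1, put

$$\ell_n=\min(\ell^0,\ \ell_K+j,\ \ell_{E_n}+j).$$

At each length the three counts add to at most $2^l$, so $\ell_n$ satisfies (1.1). By (3.3), $\log(N_n(K)/\sqrt n)=b_n+O(1)$. Thus (3.2) and (4.5) prove the last assertion of the proposition, and with it (4.7) on $E_n$.

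For $\theta\notin E_n$, the excess $\Lambda_n(p_\theta,\ell_n)-a_n$ is the expectation of

$$(\log2)\ell_n-nH(\theta)-U_\theta-a_n.$$

On $\{|\xi_\theta|>B\}$ this variable is at most $C_\varepsilon(1+|\xi_\theta|^4)$, by (3.2) for $\ell_K$. On $\{|\xi_\theta|\le B\}$ use $\ell_n\le\ell^0$ and (4.8).

In (4.8), the random terms other than $U_\theta$ and the $o(1)$ are equicontinuous functions of $\xi_\theta$ on bounded sets. By Lemma 4(i), the fractional part of $\lambda/\log2$ is asymptotically uniform and independent of $\xi_\theta$. The central limit theorem now bounds the excess by

$$-\frac d2+\mathcal L\omega_n(z_n(\theta))+3\varepsilon-\frac12\log2+\eta(B)+o(1),$$

where $\eta(B)\to0$ as $B\to\infty$. Taking $B$ large proves (4.7). □

**Proposition 2.** *Let $\mu_n$ be probabilities with $d\mu_n/d\nu_n=\psi_n(z)1\{t\in J_n\}$. Suppose that $\psi_n$ is of a fixed class $A$, and constant in case (B), and that $J_n$ has length at most $A$. Then*

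$$\Lambda_n^*\ge b_n+\Phi_{\nu_n}(\mu_n)-o(1).$$

**Proof.** Use the prior

$$w_n(\theta)=\kappa_n^{-1}\psi_n(z_n(\theta))\,1\{\sqrt nH(\theta)\in J_n\}\,w^*(\theta).$$

A covering argument and (4.5) show that it gives $E_n$ mass at most $C\kappa_n^{-1}n^{-d/2}N_n(E_n)=o(1)$. Its marginal is bounded above by

$$\tilde m=\kappa_n^{-1}\int\psi_n(z_n(\theta))\,p_\theta^n\,w^*(\theta)\,d\theta.$$

Let $\tilde f_n$ be the convolution of $f_{\mu_n}$ with a Laplace density of small scale $\eta$. Its logarithm has Lipschitz constant at most $1/\eta$. Jensen's inequality and a derivative bound as in (4.3) give

$$\int f_{\mu_n}\log\tilde f_n\ge-h(f_{\mu_n})-C_A\eta. \tag{4.10}$$

We apply Lemma 2 with $f(y)=n^{-1/2}\tilde f_n(y/\sqrt n)$ and $\delta=1/(\eta\sqrt n)$.

By (3.1) and the convexity of $K$, for all $\theta\in K$,

$$\big|\log(m^*/p_\theta^n)+\tfrac d2\log n\big|\le C(1+|\xi_\theta|^2).$$

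Also $1/A\le\kappa_n\tilde m/m^*\le A$. So for $\theta$ in the support of $w_n$, the variables of Lemma 2 satisfy

$$|\lambda-nH(\theta)-U_\theta-a_n|\le C_{A,\eta}(1+|\xi_\theta|^2),\qquad E_\theta|\log f(Y)|=O(\log n). \tag{4.11}$$

The error term in Lemma 2 therefore tends to zero.

Outside $E_n$, Lemma 4(iii) shows that the difference in (4.11) equals

$$-Q_\theta(\xi_\theta)-\log\psi_n(z_n(\theta))+\log\tilde f_n\big(\sqrt nH(\theta)+U_\theta/\sqrt n\big)+o_P(1).$$

By Lemma 4(i), $E_\theta\Pi(\lambda)\to1-\frac12\log2$ uniformly outside $E_n$. The bound (4.11) supplies uniform integrability and makes the contribution of $E_n$ negligible. Averaging over $w_n$ gives

$$\Lambda_n(w_n)\ge b_n-\int\log\psi_n\,d\mu_n+\int f_{\mu_n}\log\tilde f_n-o(1).$$

Apply (4.10) and let $\eta\to0$. □

In case (A), Theorem 2 follows from Lemma 3 and the two propositions. For case (B) we need the following description of $g$.

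**Lemma 5.** *Assume Conditions 1–3 and $d\ge2$.*

*(i) If $d=2$, a small neighborhood of a saddle point $\theta_j$ contributes to $g(r)$ the amount*

$$(2+o(1))\,w^*(\theta_j)\,|\det H''(\theta_j)|^{-1/2}\log\frac1{|r-H(\theta_j)|}\qquad(r\to H(\theta_j)).$$

*This contribution is bounded away from $H(\theta_j)$, and the complement of such neighborhoods contributes a bounded density.*

*(ii) If $d\ge3$ or there is no saddle point, then $g$ is bounded, and continuous off a finite set. For every bounded Lipschitz $\bar g\ge g$,*

$$\sqrt n\,\kappa_nf_{\nu_n}(\sqrt n\,r)\le\bar g(r)+o(1)\quad\text{uniformly in }r. \tag{4.12}$$

**Proof.** Split $W^*$ by a fine smooth partition of unity, with each critical point in the support of just one piece. Let $g_i$ be the density of $H$ under the $i$th piece.

On a piece without critical points, take $H$ as a coordinate. Then $g_i$ is bounded. It is continuous by dominated convergence, because each level set meets $\partial K$ in a null set.

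At a critical point use Morse coordinates. If $d\ge3$, split the piece smoothly into dyadic annuli. By scaling, the annulus of radius $2^{-m}$ contributes a continuous density of size $O(2^{-m(d-2)})$, so $g_i$ is continuous. At an extremum with $d=2$, polar coordinates show that $g_i$ is bounded, and continuous except at the critical value. At a saddle with $d=2$, write $H=H(\theta_j)+u_1u_2$. The Jacobian at the origin is $|\det H''(\theta_j)|^{-1/2}$, and integration of $du_1/|u_1|$ along the hyperbola gives (i).

It remains to prove (4.12). Its left side is the density of $H(\Theta)+\sqrt{V(\Theta)/n}\,Z$ under $W^*$. Let $v^{(i)}$ be the maximum of $V$ on the $i$th piece. If the partition is fine enough, this density is at most

$$(1+\varepsilon)\sum_i\big(g_i*\varphi_{(0,v^{(i)}/n)}\big)(r).$$

The critical values are distinct, so near any $r$ at most one $g_i$ is discontinuous. In the other terms the variance may be changed at a cost of $o(1)$. The sum is thus $(g*\varphi_{(0,v/n)})(r)+o(1)$ for some $v\in[v_0,v_1]$, and this is at most $\bar g(r)+o(1)$. Let $\varepsilon\to0$. □

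**Completion of the proof in case (B).** Since $G<\infty$, part (ii) of the lemma applies. With $\bar g=G$, (4.4) and (4.12) give $\sup f_{\nu_n}\le1+o(1)$. Hence the constant $\omega_n=1-\varepsilon$ is eventually feasible. Proposition 1 and (4.1) yield

$$\Lambda_n\le b_n+o(1),\qquad\Psi(\nu_n)\le o(1).$$

For a fixed large integer $A$, (4.4) provides intervals $J_n$ of length $A$ with $\nu_n(J_n)\to A$. Let $\mu_n$ be the normalized restriction of $\nu_n$ to $J_n$. Comparing $f_{\mu_n}$ with the density proportional to $e^{-\operatorname{dist}(y,J_n)/\sqrt A}$ gives $h(f_{\mu_n})\le\log A+C/\sqrt A$. Therefore

$$\Phi_{\nu_n}(\mu_n)\ge-C/\sqrt A-o(1). \tag{4.13}$$

Apply Proposition 2 and let $A\to\infty$. We obtain $\Lambda_n^*\ge b_n-o(1)$ and $\Psi(\nu_n)\to0$. □

## 5. Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Part (c) was just proved: $\Lambda_n=b_n+o(1)$, and $\sqrt n\kappa_n\to G$.

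For (b), put $\gamma=\max_jw^*(\theta_j)|\det H''(\theta_j)|^{-1/2}$. By Lemma 5(i), $G=\infty$ and, for each fixed $A$,

$$\kappa(A/\sqrt n)\sim A\gamma\,n^{-1/2}\log n .$$

So (4.13) holds again.

Outside small neighborhoods of the saddles, the contribution to the density of $H(\Theta)+\sqrt{V(\Theta)/n}\,Z$ is bounded, since $\varphi_{(t,v)}\le C\varphi_{(t,v_1)}$. Inside each neighborhood $V$ is nearly constant, and

$$\sup_rE\log^+\frac1{|r+\sqrt{v/n}\,Z|}=\tfrac12\log n+O(1).$$

The saddle values are distinct, so this density is at most $(\gamma+o(1))\log n$. Equivalently, $\sup f_{\nu_n}\le1+o(1)$. Hence $\Psi(\nu_n)\to0$, and Theorem 2 gives $\Lambda_n=b_n+o(1)$. Substituting $\kappa_n\sim\gamma n^{-1/2}\log n$ proves (b).

For (a), nondegeneracy gives

$$G=\infty,\qquad \kappa_n\asymp n^{-1/4},\qquad g(r)\le C\sum_j|r-H(\theta_j)|^{-1/2}.$$

Near $\theta_j$ introduce a smooth coordinate $T$ by

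$$\sqrt n\,(H(\theta)-H(\theta_j))=\pm\sqrt{V(\theta_j)}\;T^2 .$$

On any fixed bounded range of $T$,

$$|d\theta/dT|=(1+o(1))\,n^{-1/4}\big(2\sqrt{V(\theta_j)}/|H''(\theta_j)|\big)^{1/2},$$

while $w^*$ and $V$ tend uniformly to their values at $\theta_j$. The map $\mu\mapsto h(f_\mu)$ is uniformly weakly continuous on probabilities on a compact set. So, uniformly over priors on this range, the expression in braces in (2.3) equals

$$h(T)-h(T^2+Z)-\frac34\log n-\log c+\frac12\log\frac{2I(\theta_j)}{|H''(\theta_j)|\sqrt{V(\theta_j)}}+o(1). \tag{5.1}$$

This gives a lower bound for $\Psi_n$ for each bounded $T$. Since $\Psi(\nu_n)\le C$, it also shows that $\beta<\infty$.

For the matching upper bound, take $\mu_n$ and $J_n$ from Lemma 3(ii). Since $\nu_n(J_n)\ge1/A$, the bound on $g$ forces $J_n$ to stay within a bounded distance of some $\sqrt nH(\theta_j)$. The corresponding prior has density at most $Aw^*/\kappa_n$. It is carried by a bounded range of $T$ near $\theta_j$, together with a set of noncritical points of $W^*$-measure $O(n^{-1/2})$. The latter set has prior mass $O(n^{-1/4})$, and removing it changes the expression in (2.3) by $o(1)$. Thus (5.1) applies.

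Letting $\varepsilon\to0$ in Lemma 3 shows that $\Psi_n$ is the maximum over $j$ of (5.1), with $\beta$ in place of its first two terms. Substitution in (2.4) proves (a). □

**Proof of Corollary 2.** In case (A), Lemma 3 and Proposition 1 give codes whose redundancy is at most $\Lambda_n+C$ on $K$ and at most $\Lambda_n-M_n$ on $E_n$, where $M_n\to\infty$. For any priors $w_n$ it follows that

$$\Lambda_n(w_n)\le\Lambda_n+C-M_nw_n(E_n).$$

Since $E_n$ eventually contains $\{|\nabla H|\ge\eta\}$, both assertions follow.

In case (B), let $\bar g\ge g$ be Lipschitz, bounded, and bounded away from zero. By (4.4) and (4.12), the function $\omega_n(y)=(1-\varepsilon)G/\bar g(y/\sqrt n)$ is eventually feasible. Average (4.7) over $w^*$ and let $\varepsilon\to0$ to get

$$\Lambda_n(w^*)\le b_n+\int g\log(\bar g/G)+o(1).$$

Here $\Lambda_n=b_n+o(1)$. By Lemma 5(ii) we may let $\bar g$ decrease to $g$ almost everywhere, which gives the stated bound.

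The bound vanishes only if $g\in\{0,G\}$ almost everywhere. Since $g$ is continuous off a finite set and its support is the interval $H(K)$, this forces $g$ to be uniform. □

## 6. Interpretation of the results

### 6.1. The cost of not knowing the source

Applied to a single source, Theorem 1 gives redundancy $-\frac12\log n+O(1)$. The additional cost of universality is therefore $\log N_n(\mathcal P)+O(1)$. Under the Kraft inequality, the code pays to distinguish all of the roughly $n^{d/2}$ statistically distinct members of a smooth family. A one-to-one code pays only to distinguish members of nearly equal entropy, because sources of different entropy use strings of different lengths.

The Binomial$(2,\theta)$ source illustrates the difference. None of its members is uniform, and

$$H''(\theta)=4\log2-\frac2{\theta(1-\theta)}<0,$$

so the only critical point is $\theta=\frac12$. On a compact interval in $(0,\frac12)$, the cost of universality stays bounded as $n$ grows.

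Now let $K\subset(0,1)$ be a compact interval with $\frac12$ in its interior. At that point $I=8$ and $\sqrt V=\frac12\log2$. Theorem 3(a) gives

$$\Lambda_n=-\frac14\log n+\beta+\frac12\log\frac2{\pi e\,(2-\log2)\log2}+o(1).$$

This exceeds the dimension bound $(d/2-1)\log n$ by $\frac14\log n+O(1)$. Unlike the constant in $R_n$, the constant here does not depend on the endpoints of $K$.

### 6.2. What remains of Jeffreys' prior

Let $Y=nH(\Theta)+\sqrt{nV(\Theta)}\,Z$, which plays the role of the codelength. By the chain rule for relative entropy, the expression in braces in (2.3) equals

$$-E\,D\big(w(\cdot\mid Y)\,\big\|\,w^*\big)-\tfrac12E\log\big(2\pi e\,nV(\Theta)\big).$$

The criterion of Clarke and Barron penalizes the divergence of the prior from $w^*$. Here the penalty falls on the posterior given the codelength. That posterior is already confined to a narrow range of entropies, so the prior loses little by concentrating on the range that carries the most Jeffreys mass.

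In Theorem 3(c), accordingly, the total Jeffreys volume $c$ is replaced by its largest section along a level set of the entropy,

$$cG=\operatorname*{ess\,sup}_r\int_{K\cap\{H=r\}}\frac{\sqrt{\det I}}{|\nabla H|}\,dS .$$

When $G=\infty$, the least favorable priors concentrate at the critical points of the entropy. Jeffreys' measure still counts the distinguishable sources, but its status as the least favorable prior for compression depends on the Kraft inequality.

## References

Alon, N. and A. Orlitsky (1994). A lower bound on the expected length of one-to-one codes. *IEEE Trans. Inform. Theory* **40**, 1670–1672.

Beirami, A. and F. Fekri (2014). Fundamental limits of universal lossless one-to-one compression of parametric sources. In: *Proc. IEEE Information Theory Workshop*.

Bernardo, J.M. (1979). Reference posterior distributions for Bayesian inference. *J. Roy. Statist. Soc. Ser. B* **41**, 113–147.

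Blahut, R.E. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory* **18**, 460–473.

Breiman, L. (1968). *Probability.* Addison-Wesley, Reading, MA.

Clarke, B.S. and A.R. Barron (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36**, 453–471.

Clarke, B.S. and A.R. Barron (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* **41**, 37–60.

Drmota, M. and W. Szpankowski (2004). Precise minimax redundancy and regret. *IEEE Trans. Inform. Theory* **50**, 2686–2707.

Iri, N. and O. Kosut (2016). Fine asymptotics for universal one-to-one compression of parametric sources. arXiv:1612.06448.

Kontoyiannis, I. and S. Verdú (2014). Optimal lossless data compression: non-asymptotics and asymptotics. *IEEE Trans. Inform. Theory* **60**, 777–795.

Kosut, O. and L. Sankar (2014). Asymptotics and non-asymptotics for universal fixed-to-variable source coding. arXiv:1412.4444.

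Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36**, 546–551.

Szpankowski, W. (2008). A one-to-one code and its anti-redundancy. *IEEE Trans. Inform. Theory* **54**, 4762–4766.

Szpankowski, W. and S. Verdú (2011). Minimum expected length of fixed-to-variable lossless compression without prefix constraints. *IEEE Trans. Inform. Theory* **57**, 4017–4025.

Wyner, A.D. (1972). An upper bound on the entropy series. *Inform. and Control* **20**, 176–181.
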